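# The Minimax Regret of Adaptive Liquidity in Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker that adjusts its liquidity must balance slippage against inventory risk, and it must charge for each adjustment to exclude arbitrage. Nueve, Nguyen, Frongillo and Waggoner (2026) cast this as an online learning problem. Under burn-in and stability assumptions, they obtain regret $O(\sqrt{T\log T})$ over $T$ trades by mixing liquidity regimes. We determine how far this can be improved for LMSR regimes and bounded trades, keeping their objective and switching fee but allowing any sequence of cost functions within a fixed loss budget. In the worst case over the weighting of slippage and risk, the minimax regret against $J$ regime switches is $(J+1)^{4/7}T^{3/7}$, up to logarithmic factors. We also find the rate, up to logarithms, for every sufficiently small weight on risk. For slippage alone and a fixed comparator it is $\Theta(T^{1/4})$, whereas every mixture of the regimes has regret $\Omega(\sqrt{T/\log T})$. The main lower bound rests on a random order flow under which every regime is almost optimal in expectation among all adaptive markets.

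## 1 Introduction and Related Work

In a cost-function prediction market, curvature determines liquidity. A deep market fills orders with little slippage but exposes its operator to a large liability. A thin market does the reverse. The better choice depends on order flow that has not yet arrived.

Nueve et al. [2026] propose to learn this choice. They score each round by $a\cdot\text{slippage}+b\cdot\text{liability}$, post a log-sum-exp mixture of $M$ liquidity regimes, and charge a fee for changing the mixture. Their $O(\sqrt{T\log T})$ regret bound for the implemented market assumes that one regime dominates outside a burn-in period, and that cumulative fees and drift are controlled. They give no lower bound.

One might expect the usual $\sqrt T$ lower bound for experts to apply. However, the losses of all regimes are generated by a single inventory path, and the market may post cost functions that are not mixtures of the regimes. These two features change the exponent.

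Our contributions concern Log Market Scoring Rule (LMSR) regimes and bounded trades. We give a mechanism that needs no further assumption on the order flow, and a lower bound for all bounded-loss markets that use the same fee. With $a=1$ and a fixed comparator, the minimax regret has three phases, where $b_0>0$ is a constant.

| Weight on liability | Minimax regret | Tight up to |
|---|---|---|
| $0\le b\le 1/T$ | $T^{1/4}$ | a constant |
| $1/T\le b\le T^{-2/7}$ | $b^{1/4}T^{1/2}$ | $O(\log(1/b))$ |
| $T^{-2/7}\le b\le b_0$ | $b^{-3/2}$ | $O(\log(1/b))$ |

The upper bounds hold for all $a,b\in[0,1]$. The best rate valid for every weighting is therefore $T^{3/7}$, up to a logarithm. Both bounds extend to switching comparators. We also show that no weight update for the mixture mechanism can reach this rate.

**Related work.** We use the cost-function framework of Hanson [2003] and Abernethy et al. [2013]. Markets that finance growing depth from trading charges were developed by Othman and Sandholm [2012], Li and Vaughan [2013] and Abernethy et al. [2014]. Our reserve component uses their idea. Moallemi et al. [2026] schedule liquidity to meet a target loss profile, which is a different objective. We know of no earlier lower bound for the regret studied here.

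LMSR prices are exponential weights [Chen and Vaughan, 2010], and slippage is the mixability gap of de Rooij et al. [2014]. The case $b=0$ is thus close to learning the learning rate, for which Koolen et al. [2014] give multiplicative guarantees. Our weight update is a variant of Fixed-Share [Herbster and Warmuth, 1998] and Prod [Cesa-Bianchi et al., 2007]. Its analysis is standard, including the charging of movement to loss [Blum and Burch, 2000].

The hard order flow starts from diffusion with stochastic resetting [Evans and Majumdar, 2011]. Fluctuations of order $T^{1/4}$ for functionals of a random walk go back to Dobrushin [1955].

## 2 Background: Adaptive Markets and Realized Regret

### 2.1 Cost Functions and Liquidity Regimes

There are $d\ge2$ outcomes, and security $i$ pays one unit in outcome $i$. The inventory starts at $q_0=0$ and moves by trades, $q_t=q_{t-1}+r_t$. We write $\|q\|=\max_iq_i-\min_iq_i$.

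A *cost function* is a convex differentiable $H:\mathbb R^d\to\mathbb R$ such that $H(q)-\max_iq_i$ is bounded. Its gradients lie in the simplex $\Delta_d$. Its slippage and liability are
$$D_H(q+r,q)=H(q+r)-H(q)-\nabla H(q)\cdot r,\qquad L_H(q)=\max_iq_i-H(q)+H(0).$$
Both are nonnegative.

**Assumption 1.** Every trade satisfies $\|r_t\|\le1$. The regimes are $C_{\eta_1},\dots,C_{\eta_M}$, where $M\ge2$, $0<\eta_1<\dots<\eta_M$, and
$$C_\eta(q)=\eta\log\Big(\frac1d\sum_{i=1}^de^{q_i/\eta}\Big).$$

Assumption 1 is in force throughout. We also fix a loss budget $B\ge\eta_M\log d$. All implied constants, and all positive constants $c,c_1,c_2,\dots$, depend only on $d$, $B$ and the regimes. The value of $c$ may change from line to line.

### 2.2 Switching Fees

**Definition 1 (Adaptive market).** An adaptive market posts a cost function $H_1$. After each trade $r_t$ it posts a cost function $H_{t+1}$, possibly at random, and charges
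$$\mathrm{Pay}_t=H_{t+1}(q_t)-H_t(q_{t-1})+\mathrm{fee}_t,\qquad \mathrm{fee}_t=\Big[\sup_q\big(H_t(q)-H_{t+1}(q)\big)\Big]_+.$$
Its *quote* in round $t$ is $p_t=\nabla H_t(q_{t-1})$. It is *admissible* if its loss $\max_iq_{t,i}-\sum_{s\le t}\mathrm{Pay}_s$ never exceeds $B$.

This is the payment rule of Nueve et al. Their mechanism is the case $H_t=\beta^{-1}\log\sum_kw_t(k)e^{\beta C_{\eta_k}}$.

The potentials $\Phi_t=H_t+\sum_{s<t}\mathrm{fee}_s$ satisfy
$$\Phi_{t+1}\ge\Phi_t\ \text{ pointwise},\qquad \mathrm{Pay}_t=\Phi_{t+1}(q_t)-\Phi_t(q_{t-1}).\tag{1}$$

### 2.3 The Learning Problem

After rescaling, let $a,b\in[0,1]$. The realized signal of the market and the signal of regime $k$ are
$$\Gamma_t=a(\mathrm{Pay}_t-p_t\cdot r_t)+bL_{H_t}(q_t),\qquad \Gamma_{k,t}=aD_{C_{\eta_k}}(q_t,q_{t-1})+bL_{C_{\eta_k}}(q_t).$$
These are the signals $\Gamma^{\Phi,\mathrm{hyb}}_t$ and $\Gamma^{\mathrm{hyb}}_{k,t}$ of Nueve et al., without a centering term that cancels in the regret. For $0\le J<T$, let
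$$\mathrm{Reg}=\sum_{t=1}^T\Gamma_t-\min_{j_{1:T}}\sum_{t=1}^T\Gamma_{j_t,t},$$
where the sequence $j_{1:T}$ has at most $J$ switches. The *minimax regret* is
$$V_{T,J}(a,b)=\inf\ \sup_{r_1,\dots,r_T}\mathbb E\,\mathrm{Reg}.$$
The infimum is over admissible markets, which may depend on $T,J,a,b$.

## 3 Adaptive Liquidity beyond Mixtures

Our mechanism averages the regimes with weights $w_t\in\Delta_M$ and makes two changes to the average.

First, it gives weight $\delta$ to a *reserve* market with liquidity $\bar\eta_t=\eta_M\min\{\sqrt t,b^{-1/2}\}$. Second, it quotes the prices of one function while carrying almost the liability of a slightly thinner one. For $\epsilon\in[0,1/2]$, these two functions are
$$F_t=(1-\delta)\sum_kw_t(k)C_{\eta_k}+\delta C_{\bar\eta_t},\qquad G_t=(1-\delta)\sum_kw_t(k)C_{(1-\epsilon)\eta_k}+\delta C_{\bar\eta_t}.$$
The following lemma combines them into a single cost function.

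**Lemma 1 (Tilting).** *Let $G$ be a cost function, $q\in\mathbb R^d$, $p\in\Delta_d$ and $\kappa\ge0$. Suppose that $G(q)+p\cdot(z-q)-G(z)\le\kappa$ for all $z$. Then there is a cost function $H$ with $\nabla H(q)=p$ and $G\le H\le G+2\kappa$.*

Let $\omega(q)=\min\{\|q\|^2,1\}$. Appendix A shows that, for a constant $\kappa_*$, the hypothesis holds with
$$G=G_t,\qquad q=q_{t-1},\qquad p=\nabla F_t(q_{t-1}),\qquad \kappa=\kappa_t:=\kappa_*\epsilon^2\omega(q_{t-1}).$$
The mechanism posts the resulting function $H_t$.

The weights start uniform. With $f_{k,t}=\Gamma_{k,t}-bL_{C_{\eta_1}}(q_t)$ and $\bar f_t=\sum_k(w_t(k)-\alpha)f_{k,t}$, they are updated by
$$w_{t+1}(k)=w_t(k)-\gamma\,(w_t(k)-\alpha)f_{k,t}+\gamma\bar f_t\,w_t(k).\tag{2}$$
We take $\delta\in(0,1/2]$ and
$$\epsilon=c_1b,\qquad\gamma=c_2\delta,\qquad\alpha=c_3\max\{b^2,1/T\},$$
with $c_1,c_2,c_3$ small. We also allow the *pure reserve* $H_t=C_{\bar\eta_t}$, which is the case $\delta=1$, $\epsilon=0$.

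## 4 Verifying the Market Axioms

Each posted function is convex and differentiable. It therefore has instantaneous prices and, when held fixed, incorporates information. The remaining guarantees are proved in Appendix A.

**Theorem 1.** *The mechanism of Section 3 has the following properties.*

1. *It admits no arbitrage over any interval of rounds.*
2. *Its worst-case loss is at most $\eta_M\log d$, so it is admissible.*
3. *Every $H_t$ is expressive: its gradients are dense in $\Delta_d$.*
4. *Let $\|v\|\le1$ and let $o$ be an outcome. If $v_o-p_t\cdot v$ exceeds a sufficiently large constant multiple of $\sqrt{\delta+b^2}$, then the trade $sv$ is strictly profitable in outcome $o$ for an interval of sizes $s$.*

As in Nueve et al., positive upside requires a margin that dominates the cost of adaptation.

## 5 Minimax Regret for the Hybrid Objective

Define
$$n=\sqrt T+\sqrt b\,T,\qquad \Lambda=\log\big(2+\min\{T,1/b\}\big),$$
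$$\Psi=\min\Big\{n,\ \sqrt{(J+1)n},\ (J+1)b^{-3/2}\Big\}.$$
Negative powers of $b=0$ are read as $+\infty$. The quantity $n$ plays the role that the horizon plays in the ordinary experts problem. Proofs for this section are in Appendices B and C.

**Theorem 2 (Upper bound).** *Let $a,b\in[0,1]$ and $A=1+J\Lambda$. With $\delta$ chosen from $T,J,b$, the mechanism of Section 3 satisfies, on every trade sequence,*
$$\mathrm{Reg}=O\big(\min\{n,\sqrt{An},Ab^{-3/2}\}\big).$$
*In particular $V_{T,J}(a,b)=O(\Lambda\Psi)$, and $V_{T,0}(a,b)=O(\Psi)$.*

The exponent $3/2$ arises as follows. Thinning saves order $b\epsilon$ per round in liability, while tilting costs order $\epsilon^2$ in fees. This leaves a surplus of order $b^2$. The reserve eventually costs order $\sqrt b$ per round, so the surplus pays for a reserve weight $\delta\approx b^{3/2}$. The regimes then carry weight only $1-\delta$, which offsets the cost of learning at a rate proportional to $\delta$.

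Our main result is that no adaptive market does substantially better.

**Theorem 3 (Lower bound).** *There is a constant $b_0>0$ such that, for all $0\le b\le b_0$ and $0\le J<T$,*
$$V_{T,J}(1,b)\ge c\,\Psi/\Lambda-O(1).$$
*If also $b\le1/T$, the factor $\Lambda$ can be omitted.*

To see the idea, let the inventory follow a fair random walk that is reset to zero at rate $b$. Suppose a reset could be carried out by infinitesimal trades in no time. Any change of cost function that saved liability would then lose at least as much in expected slippage. All regimes would be optimal in expectation, and random fluctuations would put one of them ahead in hindsight.

Actual resets take many rounds, and an adaptive market can exploit their predictable direction. The proof interrupts them with random outward excursions. These are calibrated so that the market's expected advantage is only $O(b)$ per reset cycle.

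**Corollary 1 (Uniform rate).** *For all $0\le J<T$,*
$$\frac{c\,(J+1)^{4/7}T^{3/7}}{\log(T+2)}-O(1)\ \le\ \sup_{a,b\in[0,1]}V_{T,J}(a,b)\ =\ O\Big(\big(1+J\log(T+2)\big)^{4/7}T^{3/7}\Big).$$

Reaching this rate requires quotes that no mixture of the regimes offers.

**Theorem 4 (Mixtures).** *Let $a=1$, $J=0$ and $T\ge2$. Suppose the quote of an admissible market always lies in the convex hull of $\nabla C_{\eta_1}(q_{t-1}),\dots,\nabla C_{\eta_M}(q_{t-1})$. Then on some trade sequence*
$$\mathbb E\,\mathrm{Reg}\ge c\sqrt{T/\log T}-O(1+bT).$$

This covers the log-sum-exp mechanism for every $\beta$ and every weight update. At $b=1/T$ its regret is $\Omega(\sqrt{T/\log T})$, while the minimax regret is $\Theta(T^{1/4})$.

## 6 Conclusion

For LMSR regimes and bounded trades, the optimal regret exponent valid for all weightings of the hybrid signal is $3/7$. Mixtures of the regimes cannot go below $1/2$.

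Logarithmic gaps remain, and we have not optimized the dependence on $d$ or on the regimes. Theorem 3 does not address $b>b_0$, and its main construction uses the global switching fee. The signal also measures slippage against the market's own quote. Tilting takes advantage of this convention, so our bounds make no claim about trader welfare.

## A Proofs from Sections 3 and 4

**Proof of Lemma 1.** If $\kappa=0$, then $p=\nabla G(q)$ and we take $H=G$. Otherwise let $P(z)=G(q)+p\cdot(z-q)$ and
$$H=\max_{0\le u\le1}\big\{(1-u)G+uP+\kappa(u-u^2/2)\big\}.$$
This is a maximum of convex functions, so it is convex. It equals $G+\chi(P-G)$, where $\chi(v)=\max_{0\le u\le1}\{u(v+\kappa)-\kappa u^2/2\}$.

The function $\chi$ is differentiable, and $\chi'(v)$ is $1+v/\kappa$ clipped to $[0,1]$. Since $\chi'(0)=1$, we get $\nabla H(q)=p$. Since $0\le\chi(v)\le[v]_++\kappa/2$, we get $G\le H\le G+2\kappa$. ∎

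**Lemma 2 (LMSR estimates).**

*(a) For all $\eta>0$, $D_{C_\eta}(q+r,q)\le\|r\|^2/(8\eta)$ and $0\le-\partial_\eta C_\eta(q)\le\log d$.*

*(b) For $\eta\ge\eta_1$, $0\le C_{\eta_1}(q)-C_\eta(q)=O(\eta\,\omega(q))$.*

*(c) There is a constant $\kappa_*$ such that, for $\eta\in[\eta_1,\eta_M]$, $\epsilon\in[0,1/2]$, $\eta'=(1-\epsilon)\eta$ and all $q,z$,*
$$C_{\eta'}(q)-C_\eta(q)\ge c\,\epsilon\,\omega(q),\qquad C_{\eta'}(q)+\nabla C_\eta(q)\cdot(z-q)-C_{\eta'}(z)\le\kappa_*\epsilon^2\omega(q).$$

**Proof.** Let $R(p)=\sum_ip_i\log(dp_i)\in[0,\log d]$. Then $C_\eta(q)=\max_{p\in\Delta_d}\{p\cdot q-\eta R(p)\}$, with maximizer $p=\nabla C_\eta(q)$. Differentiation gives
$$\partial_\eta C_\eta(q)=-R(p),\qquad \partial_\eta^2C_\eta(q)=\eta^{-3}\,\mathrm{Var}_{i\sim p}(q_i).$$
Together with Hoeffding's lemma, this proves (a).

For (b), let $\bar q$ be the mean coordinate of $q$. Then $\bar q\le C_\eta(q)\le C_{\eta_1}(q)\le\bar q+\|q\|^2/(8\eta_1)$. By (a), the difference in (b) is also at most $\eta\log d$.

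For (c), consider any liquidity $\tilde\eta\in[\eta_1/2,\eta_M]$ and its price $\tilde p$ at $q$. We have
$$\max_i\tilde p_i-\min_i\tilde p_i\ge(1-e^{-\|q\|/\tilde\eta})/d.$$
Pinsker's inequality gives $R(\tilde p)\ge c\,\omega(q)$. Integrating over $\tilde\eta\in[\eta',\eta]$ proves the first claim.

With $y_i=\max_jq_j-q_i$, we also have
$$\mathrm{Var}_{i\sim\tilde p}(q_i)\le\sum_iy_i^2e^{-y_i/\tilde\eta}=O(\omega(q)).\tag{3}$$
Let $p=\nabla C_\eta(q)$. Since $C_{\eta'}(z)\ge p\cdot z-\eta'R(p)$, the left side of the second claim is at most
$$C_{\eta'}(q)-C_\eta(q)-(\eta-\eta')R(p).$$
This is a first-order Taylor remainder in $\eta$, so it is $O(\epsilon^2\omega(q))$ by (3). ∎

Averaging the second inequality of (c), and using convexity of the reserve, verifies the hypothesis of Lemma 1 as claimed in Section 3.

For a cost function $F$ with $F(0)=0$, put
$$f_t(F)=aD_F(q_t,q_{t-1})+b\big(C_{\eta_1}(q_t)-F(q_t)\big).$$
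This is affine in $F$, and $f_{k,t}=f_t(C_{\eta_k})$. Since $\|r_t\|\le1$, we have $\|r_t\|^2\le2(\omega(q_t)+\omega(q_{t-1}))$. Lemma 2 then gives, for $\eta\ge\eta_1$,
$$0\le f_t(C_\eta)=O\big((1/\eta+b\eta)(\omega(q_t)+\omega(q_{t-1}))\big).\tag{4}$$
In particular $0\le f_{k,t}\le U$ for a constant $U$. We require $\gamma U\le1/2$ and $\alpha\le1/M$.

**Lemma 3 (Tracking).** *Update (2) keeps $w_t\in\Delta_M$ and $w_t(k)\ge\alpha$, and it satisfies $\|w_{t+1}-w_t\|_1\le2\gamma\bar f_t$. For every comparator with at most $J$ switches,*
$$(1-2\gamma U)\sum_t\bar f_t\le\sum_tf_{j_t,t}+\frac{\log M+J\log(1/\alpha)}{\gamma}.$$

**Proof.** The update removes total mass $\gamma\bar f_t$ from above the floor $\alpha$ and then redistributes it. This proves the first statements. Moreover,
$$\frac{w_{t+1}(k)}{w_t(k)}\ge1-\gamma f_{k,t}+\gamma\bar f_t\ge(1-\gamma f_{k,t})(1+\gamma\bar f_t).$$
Take logarithms with $k=j_t$ and sum over $t$. The left side telescopes on each segment of the comparator, and totals at most $\log M+J\log(1/\alpha)$. The right side is at least
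$$\gamma(1-\gamma U)\sum_t\bar f_t-\gamma(1+\gamma U)\sum_tf_{j_t,t}.$$
Dividing by $\gamma(1+\gamma U)$ gives the claim. ∎

Each $C_\eta$ is within $\eta\log d$ of $\max_iq_i$. With Lemma 2(a), this shows that $\sup|F_{t+1}-F_t|$ and $\sup|G_{t+1}-G_t|$ are at most
$$\sigma_t:=\big(2\eta_M\gamma\bar f_t+\delta(\bar\eta_{t+1}-\bar\eta_t)\big)\log d=O(\delta).$$
The first summand is omitted for the pure reserve. By Lemma 1,
$$\mathrm{fee}_t\le\sigma_t+2\kappa_t.\tag{5}$$

**Proof of Theorem 1.** By (1), the payments in rounds $s,\dots,t$ total at least
$$H_s(q_t)-H_s(q_{s-1})\ge p_s\cdot(q_t-q_{s-1})\ge\min_i(q_t-q_{s-1})_i.$$
This proves part 1. Taking $s=1$ proves part 2, because $H_1=G_1$, $G_1(0)=0$ and $G_1(q)\ge\max_iq_i-\eta_M\log d$.

For $p\in\Delta_d$, the differentiable function $H_t(q)-p\cdot q$ is bounded below. It therefore has arbitrarily small gradients, which proves part 3.

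For part 4, Lemma 1 and (5) give $\mathrm{Pay}_t=G_t(q_t)-G_t(q_{t-1})+O(\delta+b^2)$. The derivative of $\nabla C_\eta(q)\cdot v$ in $\eta$ is $-\eta^{-2}\mathrm{Cov}(v_i,q_i)$, with the covariance taken under $\nabla C_\eta(q)$. By (3) it is bounded for $\eta\in[\eta_1/2,\eta_M]$. Hence $|(\nabla G_t(q_{t-1})-p_t)\cdot v|=O(b)$.

Let $z=v_o-p_t\cdot v\le1$. For $s\le1$, the profit from the trade $sv$ is at least $sz-O(s^2+\delta+b^2)$. Under the stated margin, this is positive for $s\in[cz,2cz]$ with $c$ small. ∎

## B Proof of the Upper Bound

**Proof of Theorem 2.** Let $S=\sum_{t=1}^T\omega(q_t)\le T$ and $\rho=\min\{\sqrt T,b^{-1/2}\}$.

We first bound the realized slippage. Since $H_1(0)=0$ and $H_{T+1}\le F_{T+1}+O(1)$, inequality (5) gives
$$\sum_t\mathrm{Pay}_t\le F_{T+1}(q_T)+O(1)+\sum_t(\sigma_t+2\kappa_t).$$
Since $p_t=\nabla F_t(q_{t-1})$,
$$\sum_tp_t\cdot r_t=\sum_t\big(F_t(q_t)-F_t(q_{t-1})-D_{F_t}(q_t,q_{t-1})\big)\ge F_{T+1}(q_T)-\sum_t\sigma_t-\sum_tD_{F_t}(q_t,q_{t-1}).$$
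For the liability, Lemmas 1 and 2(c) give
$$L_{H_t}(q_t)\le L_{F_t}(q_t)-c\,\epsilon\,\omega(q_t)+2\kappa_t.$$
Combining these bounds and using $\sum_t\kappa_t=O(\epsilon^2S)$, we obtain
$$\sum_t\big(\Gamma_t-bL_{C_{\eta_1}}(q_t)\big)\le\sum_t\big(f_t(F_t)+2\sigma_t\big)+\big(O(\epsilon^2)-c\,b\epsilon\big)S+O(1).\tag{6}$$
For $\epsilon=c_1b$ with $c_1$ small, the coefficient of $S$ is at most $-2c_4b^2$ for some $c_4>0$.

By (4), the reserve satisfies $\sum_tf_t(C_{\bar\eta_t})=O(\rho+\sqrt b\,S)$, and $\sum_{t,k}f_{k,t}=O(S)$. Therefore
$$\sum_t\big(f_t(F_t)+2\sigma_t\big)\le(1-\delta+O(\gamma))\sum_t\bar f_t+O\big(\alpha S+\delta\rho+\delta\sqrt b\,S\big).$$
Choose $c_2$ so that the coefficient of $\sum_t\bar f_t$ is at most $1-2\gamma U$. Choose $c_3$ so that the term $O(\alpha S)$ is at most $c_4b^2S+O(1)$. Since $\log(1/\alpha)=O(\Lambda)$, Lemma 3 yields
$$\mathrm{Reg}\le O\big(A/\delta+\delta\rho+\delta\sqrt b\,S\big)-c_4b^2S.\tag{7}$$

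There are three tunings.

- If $A\le n$, take $\delta=\frac12\sqrt{A/n}$. Then (7) is $O(\sqrt{An})$.
- If $b>0$, take $\delta$ to be a small constant times $b^{3/2}$. The terms in $S$ then have a nonpositive sum, and (7) is $O(Ab^{-3/2})$.
- For the pure reserve, (6) holds with $\epsilon=0$. Since $f_{k,t}\ge0$, the regret is $O(n)$. This also covers the case $A>n$.

The best of the three gives the theorem. ∎

## C Proofs of the Lower Bounds

Throughout, $a=1$. We use random trade sequences that do not depend on the market. After conditioning on the market's randomness, we may assume it is deterministic. Null trades give nonnegative regret, so we may also assume $T$ is large.

All trades are in the first security. We write $q_t=(x_t,0,\dots,0)$ and, from now on, $r_t=x_t-x_{t-1}$.

Let $\mathcal H$ be the set of convex differentiable $h:\mathbb R\to\mathbb R$ with $0\le h'\le1$. It contains the restrictions $\phi_t$ of $\Phi_t$ and $h_k$ of $C_{\eta_k}$ to this line. The liability becomes $L_h(x)=[x]_+-h(x)+h(0)$. On either half-line it is a concave, nondecreasing, 1-Lipschitz function of $|x|$ that vanishes at $0$.

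Since $h_k'(x)=e^{x/\eta_k}/(e^{x/\eta_k}+d-1)$, we have
$$h_k''(x)+\big|h_k'(x)-\mathbf 1\{x>0\}\big|=O(e^{-c|x|}).\tag{8}$$
The function $g=h_1-h_2$ is bounded, with $g(0)=0$ and $g'(1)>0$.

### C.1 From Fluctuations to Regret

We use the inequality of Burkholder [1966], with the constant of Cox [1982]. For martingale differences $\xi_1,\dots,\xi_T$ and $z>0$,
$$\mathbb P\Big(\sum_t\xi_t^2\ge z^2\Big)\le\frac{\sqrt e}{z}\,\mathbb E\Big|\sum_t\xi_t\Big|.\tag{9}$$

**Lemma 4.** *Let $(x_t)$ be adapted to a filtration $(\mathcal F_t)$. Suppose the following hold for some $\mathcal E\ge0$ and an integer $N\ge1$.*

1. *For $k=1,2$, $\ \mathbb E\sum_t\Gamma_t\ge\mathbb E\sum_t\Gamma_{k,t}-\mathcal E$.*
2. *$\Gamma_{1,t}-\Gamma_{2,t}=\xi_t+u_t-u_{t-1}+v_t$, where the $\xi_t$ are martingale differences, $u_0=0$, $|u_t|=O(1)$ and $\mathbb E\sum_t|v_t|\le\mathcal E$.*
3. *Some rounds are marked, and whether round $t$ is marked is determined by $\mathcal F_t$. In marked rounds, $u_t=0$ and $\xi_t=g'(1)$. With probability at least $1/4$, at least $N$ of the $T$ rounds are marked.*

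*Then $\mathbb E\,\mathrm{Reg}\ge c\min\{N,\sqrt{(J+1)N}\}-2\mathcal E-O(1)$.*

**Proof.** Let $k=\min\{J+1,N\}$ and $\ell=\lfloor N/k\rfloor$. Cut the horizon after the marked rounds numbered $\ell,2\ell,\dots,(k-1)\ell$. This gives $k$ pieces, some possibly empty. Let $X_i$ be the sum of $\xi_t$ over piece $i$.

Membership in a piece is predictable, so (9) applies to $X_i$. With probability at least $1/4$, every piece has at least $\ell$ marked rounds. Hence $\mathbb E|X_i|\ge c\sqrt\ell$.

Let the comparator use the better of regimes 1 and 2 on each piece. On a piece, it beats their average by half their absolute difference. Since $u_t$ vanishes at every cut, its total advantage over the average is at least
$$\tfrac12\Big(\sum_i|X_i|-\sum_t|v_t|-|u_T|\Big).$$
Take expectations, and use condition 1 and $k\sqrt\ell\ge\sqrt{kN/2}$. ∎

### C.2 Random Walks

**Lemma 5.** *For all $b\in[0,1]$,*
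$$V_{T,J}(1,b)\ge c\min\big\{\sqrt T,\sqrt{J+1}\,T^{1/4}\big\}-O(1+bT).$$

**Proof of Lemma 5 and Theorem 4.** Let $x_t$ be simple random walk on $\{-D,\dots,D\}$, reflected at the ends. For Lemma 5, take $D=T+1$, so the ends are never reached. For Theorem 4, take $D=O(\log T)$ large enough that (8) is $O(1/T)$ at $x=\pm D$.

Admissibility gives $\sum_t\mathrm{Pay}_t\ge[x_T]_+-B\ge h_k(x_T)-B$. The market's liability is nonnegative, and each regime's liability is bounded. Thus
$$\sum_t(\Gamma_t-\Gamma_{k,t})\ge-B-O(bT)-\sum_t\big(\phi_t'(x_{t-1})-h_k'(x_{t-1})\big)r_t.$$
Each term of the last sum has conditional mean zero unless $|x_{t-1}|=D$. In that case it is $O(1/T)$, by the hypothesis of Theorem 4. So condition 1 of Lemma 4 holds with $\mathcal E=O(1+bT)$.

Next,
$$\Gamma_{1,t}-\Gamma_{2,t}=g(x_t)-g(x_{t-1})-g'(x_{t-1})r_t-bg(x_t).$$
Condition 2 holds with $u_t=g(x_t)$ and $\xi_t=-g'(x_{t-1})r_t\mathbf 1\{|x_{t-1}|<D\}$.

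Mark the steps from $1$ to $0$. The length $X$ of an excursion from $0$ has mean $2D$. For $D=T+1$, the standard tail bound $\mathbb P(X>t)=O(t^{-1/2})$ for $t\le T$ also gives $\mathbb E\min\{X,T+1\}=O(\sqrt T)$.

Take $N=\lfloor c\sqrt T\rfloor$ for Lemma 5 and $N=\lfloor cT/D\rfloor$ for Theorem 4. By Markov's inequality, the first $2N$ excursions end by time $T$ with probability at least $3/4$. At least $N$ of them are positive with probability at least $1/2$. This verifies condition 3, and Lemma 4 gives both results. ∎

### C.3 A Certificate against Adaptive Markets

Attach to the order flow an adapted sequence of probability measures $\nu_t$ on $\mathbb R$, starting from the point mass $\nu_0=\delta_0$. Write $\nu(h)=\int h\,d\nu$. For $h\in\mathcal H$, define
$$Z_t(h)=\nu_t(h)-\nu_{t-1}(h)-h'(x_{t-1})r_t+bL_h(x_t).$$

**Lemma 6.** *Every adaptive market satisfies*
$$\sum_t\Gamma_t\ge\sum_tZ_t(\phi_t)+\phi_{T+1}(x_T)-\nu_T(\phi_{T+1}).\tag{10}$$
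*Every regime satisfies*
$$\Gamma_{k,t}=Z_t(h_k)+\big[h_k(x_t)-\nu_t(h_k)\big]-\big[h_k(x_{t-1})-\nu_{t-1}(h_k)\big].\tag{11}$$

**Proof.** Identity (11) follows from the definitions. By (1),
$$\sum_t\Gamma_t=\phi_{T+1}(x_T)-\phi_1(0)+\sum_tZ_t(\phi_t)+\sum_t\big(\nu_{t-1}(\phi_t)-\nu_t(\phi_t)\big).$$
Also by (1), $\nu_t(\phi_t)\le\nu_t(\phi_{t+1})$. The last sum is therefore at least $\phi_1(0)-\nu_T(\phi_{T+1})$. ∎

The function $\phi_t$ is fixed before round $t$. It is thus enough to build a flow under which $h_1$ and $h_2$ nearly minimize $\mathbb E[Z_t(h)\mid\mathcal F_{t-1}]$ over all of $\mathcal H$.

### C.4 The Order Flow

Let $0<b\le b_0$ and set
$$I=\lceil2\log_2(1/b)\rceil,\qquad K=\Big\lfloor\frac1{4I\sqrt b}\Big\rfloor.$$
For small $b_0$ we have $K\ge20$ and $(I+1)K\le\frac12b^{-1/2}$.

The flow consists of independent *epochs*, each starting and ending at $0$. An epoch has at most $I$ *stages*. Each stage is a free phase followed by a return phase.

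**Parameters of stage $i$.** For $0<y\le iK$, define a step size, a next level and an escape distance by
$$s(y)=\min\{y,\ 1,\ 60ib(1+y)^2\},\qquad y^-=y-s(y),$$
$$W(y)=\big\lfloor\min\{(y+2)^2,\ (i+1)K-y\}\big\rfloor.$$
We drop the argument $y$ when it is clear.

The orbit $y,y^-,(y^-)^-,\dots$ reaches $0$ in at most $1+iK+1/(60ib)$ steps. Indeed, at most one step has $s=y$, and at most $iK$ steps have $s=1$. Every other step increases $1/(1+y)$ by at least $60ib$.

Set $\pi(0)=\pi(0,0)=0$. Define $\theta(y)$, $\pi(y)$ and $\pi(y,j)$ for $0\le j\le W$, recursively along orbits, by
$$\frac{\theta}{1-\theta}=s\,\big(\pi(y^-)+b\big),\tag{12}$$
$$\pi(y,j)=\pi(y)+(1-\pi(y))\frac jW+bj(W-j),\tag{13}$$
$$\pi(y)=b+\theta\,\pi(y,1)+(1-\theta)\,\pi(y^-).\tag{14}$$
After substituting (13), equation (14) is linear in $\pi(y)$. It has a unique solution, which is positive.

**Lemma 7.** *For small $b_0$, we have $\pi(y)\le1/2$ and $0\le\pi(y,j)\le1$.*

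**Proof.** Substitute $\pi(y,1)\le\pi(y)+1/W+b(W-1)$ into (14), rearrange, and divide by $1-\theta$. By (12), the result is
$$\pi(y)\le\big(\pi(y^-)+b\big)\big(1+s\,(1/W+bW)\big).\tag{15}$$
We have $1/W\le(1+y)^{-2}+((i+1)K-y-1)^{-1}$. Along any orbit, comparison with integrals gives
$$\sum\frac{s}{(1+y)^2}\le1,\qquad\sum\frac{s}{(i+1)K-y-1}\le\log\frac{(i+1)K-2}{K-2}\le\log(4i).\tag{16}$$
Also $\sum sbW\le b\cdot iK\cdot(i+1)K\le1/4$. Along the orbit, the product of the last factors in (15) is thus at most $4ie^{5/4}\le14i$. Iterating (15) gives
$$\pi(y)\le14ib\Big(1+iK+\frac1{60ib}\Big)\le7I\sqrt b+\frac{14}{60}\le\frac12.$$

Finally, (13) is nonnegative, and
$$1-\pi(y,j)=(W-j)\Big(\frac{1-\pi(y)}{W}-bj\Big)\ge0,$$
because $bW^2\le1/4$. ∎

**Free phase of stage $i$.** In this phase $\nu=\delta_0$. If $|x|\le iK-1$, the inventory takes a fair $\pm1$ step, and otherwise it stays put. Given the new position $x'$, the return phase begins in the same round with probability
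$$\frac{b}{1-\pi(|x'|)}\in[b,2b].$$
Its initial state is $(|x'|,0)$.

**Return phase of stage $i$.** In state $(y,j)$, the inventory is $\pm(y+j)$, with the sign of $x'$. The attached measure is
$$\nu=\pi(y,j)\,\delta_0+(1-\pi(y,j))\,\delta_{\pm y}.$$
The state evolves as follows.

- From $(y,0)$ with $y>0$, it moves to $(y,1)$ with probability $\theta(y)$, and otherwise to $(y^-,0)$.
- From $(y,j)$ with $0<j<W(y)$, it moves to $(y,j\pm1)$ with equal probabilities.
- At $(0,0)$, the epoch ends.
- At $(y,W(y))$, the flow *escapes*. Here $\nu=\delta_0$, and the free phase of stage $i+1$ starts from the current position.

After an escape from stage $I$, a *cleanup* takes the inventory straight to $0$ in at most $b^{-1/2}$ steps of size at most one. During cleanup $\nu=\delta_0$, and at its end the epoch ends.

All trades have size at most one. The free phase of stage $i$ stays in $[-iK,iK]$, and its return phase stays in $[-(i+1)K,(i+1)K]$. Let $\mathcal F_t$ be the history of this Markov chain.

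By (13) and (14), each step of a return phase decreases $\pi(y,j)$ by exactly $b$ in expectation. Optional stopping gives, from state $(y,j)$,
$$\mathbb P(\text{escape})+b\,\mathbb E[\text{remaining length of the phase}]=\pi(y,j).\tag{17}$$
By Lemma 7, an epoch reaches stage $i$ with probability at most $2^{1-i}$. It reaches cleanup with probability at most $2^{-I}\le b^2$.

**Lemma 8 (Near-optimality of the regimes).** *There are predictable $e_t\ge0$ such that, for all $h\in\mathcal H$ and $k\le M$,*
$$\mathbb E[Z_t(h)\mid\mathcal F_{t-1}]\ge\mathbb E[Z_t(h_k)\mid\mathcal F_{t-1}]-e_t.$$
*They vanish in free phases, and their expected sum over one epoch is $O(b)$.*

**Proof.** *Free phase.* The trade has mean zero. Given $\mathcal F_{t-1}$ and $x_t$, the mean of $\nu_t(h)-\nu_{t-1}(h)$ is $b(h(x_t)-h(0))$. The conditional mean of $Z_t(h)$ is therefore that of $b[x_t]_+$, which does not depend on $h$.

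*Return phase.* Put $L(u)=L_h(\pm u)$ for $u\ge0$, on the current side of the origin. Substituting $h(x)=h(0)+[x]_+-L(|x|)$ shows that, up to a term independent of $h$, the conditional mean of $Z_t(h)$ is
$$Q(h)=\mathbb E\Big[\nu_{t-1}(L_h)-\nu_t(L_h)+L'(|x_{t-1}|)\big(|x_t|-|x_{t-1}|\big)+bL(|x_t|)\ \Big|\ \mathcal F_{t-1}\Big].$$

In a state $(y,j)$ with $j\ge1$, the step is fair, and the mass at $\pm y$ grows by $b$ in expectation. Hence
$$Q(h)=b\Big(\frac{L(y+j+1)+L(y+j-1)}2-L(y)\Big)\ge0.\tag{18}$$

In a state $(y,0)$, put $\mu=(1-\theta)(1-\pi(y^-)-b)\in[0,1]$. By (12), the mean change of $|x|$ is $\theta-(1-\theta)s=-\mu s$. By (14), the mean of $\nu_{t-1}(L_h)-\nu_t(L_h)$ is
$$-bL(y)+(1-\theta)(1-\pi(y^-))\big(L(y)-L(y^-)\big).$$
The mean liability term is $b\theta L(y+1)+b(1-\theta)L(y^-)$. Adding the three contributions gives
$$Q(h)=\mu\big(L(y)-L(y^-)-sL'(y)\big)+b\theta\big(L(y+1)-L(y)\big)\ge0,\tag{19}$$
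since $L$ is concave and nondecreasing.

We may therefore take $e_t=\max_kQ(h_k)$. By (8) and $\theta\le s$, this is $O(be^{-cy})$ in (18) and $O((s^2+bs)e^{-cy})$ in (19).

Fix a level $y$ on the orbit of a return phase in stage $i$. The expected number of steps taken from $(y,0)$ is at most $1/(1-\theta)\le2$. The expected number of moves from there to $(y,1)$ is at most $\theta/(1-\theta)\le s$. Each such move is followed, on average, by $W-1\le(y+2)^2$ fair steps.

Using $s\le60ib(1+y)^2$, the expected sum of $e_t$ at this level is
$$O\big(ib\,s\,(y+2)^2e^{-cy}\big)=O\big(ib\,s/(1+y)^2\big).$$
By (16), the whole return phase contributes $O(ib)$. Summing over stages gives $\sum_i2^{1-i}O(ib)=O(b)$.

*Cleanup.* Here $|Z_t(h)|\le2$ for all $h\in\mathcal H$, so we take $e_t=4$. The expected contribution is at most $4b^2\cdot b^{-1/2}=O(b)$. ∎

**Lemma 9 (Length and visits).** *Let $bT\ge100I$, and let $m$ be an integer with $1\le m\le bT/48$. The first $m$ epochs end by time $T$ with probability at least $1-b^2$. With probability at least $1/2$, they contain at least $\lceil m/2\rceil\lfloor K/20\rfloor$ free steps from $1$ to $0$.*

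**Proof.** We first bound the length. From any state, the current phase has expected remaining length at most $1/b$. A complete stage has expected length at most $3/(2b)$, by (17) and Lemma 7. The expected number of later stages is at most one from a free phase, and at most two from a return phase. Including cleanup, the expected remaining length of an epoch is at most $5/b$.

So each block of $\lceil10/b\rceil$ rounds contains the end of an epoch with conditional probability at least $1/2$. There are at least $bT/12\ge4m$ complete blocks. By comparison with a binomial variable and Hoeffding's inequality, the probability that fewer than $m$ epochs end is at most $e^{-bT/96}\le e^{-I}\le b^2$.

For the second claim, consider the excursions from $0$ in the first free phase of an epoch. Call an excursion a *success* if it is the path $0,1,0$ and no return phase begins during it. This has probability at least $(1-2b)^2/4\ge1/5$.

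Call it a *failure* if it reaches $\pm K$ or a return phase begins during it. An excursion stopped at $\pm K$ has mean length $K$, so a failure has probability at most $1/K+2bK\le2/K$.

A failure thus precedes the next success with probability at most $10/K$. Each epoch therefore has at least $\lfloor K/20\rfloor$ successes with probability at least $1/2$. Epochs are independent, so with probability at least $1/2$, at least half of them do. ∎

### C.5 Completing the Proofs

**Proof of Theorem 3.** *Case $bT\le1$.* Here $n\le2\sqrt T$, and Lemma 5 gives $c\Psi-O(1)$.

In the remaining cases $T>1/b$, so $I=O(\Lambda)$.

*Case $1<bT<100I$.* The main term of Lemma 5 is at least $cb^{-1/4}$. For small $b_0$, this is at least twice the error term $O(I)$. Since $n\le11\sqrt{IT}$, we obtain the lower bound $c\Psi/\sqrt I$.

*Case $bT\ge100I$.* Run $m$ epochs, with $1\le m\le bT/48$, followed by null trades. Truncate the sequence at time $T$. During the null trades $\nu=\delta_0$ and $Z_t\equiv0$, so we set $e_t=0$. We check the conditions of Lemma 4.

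If the epochs finish, then $x_T=0$ and $\nu_T=\delta_0$. Otherwise $|h(x_T)-\nu_T(h)|\le b^{-1/2}$ for all $h\in\mathcal H$. By Lemma 9, the terminal terms in (10) and in the sum of (11) have expected absolute value at most one. Lemma 8, applied to the predictable function $\phi_t$, now gives condition 1 with $\mathcal E=O(1+mb)$.

For condition 2, use (11) with
$$u_t=g(x_t)-\nu_t(g),\qquad v_t=\mathbb E[Z_t(h_1)-Z_t(h_2)\mid\mathcal F_{t-1}],\qquad\xi_t=Z_t(h_1)-Z_t(h_2)-v_t.$$
Lemma 8 gives $|v_t|\le e_t$.

Mark the free steps from $1$ to $0$. In such a round $\nu_{t-1}=\nu_t=\delta_0$ and $v_t=0$. Hence $u_t=0$ and $\xi_t=g'(1)$. Lemma 9 gives condition 3 with $N\ge cmK$.

Lemma 4 now yields constants $c_5,c_6$ with
$$V_{T,J}(1,b)\ge c_5\min\big\{mK,\sqrt{(J+1)mK}\big\}-c_6mb-O(1).$$
Choose
$$m=\Big\lfloor\min\Big\{\frac{bT}{48},\ \Big(\frac{c_5}{2c_6}\Big)^2\frac{(J+1)K}{b^2}\Big\}\Big\rfloor.$$
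For small $b_0$, we have $m\ge1$, and $c_6mb$ is at most half of the first term. Since $n\le2\sqrt b\,T$ and $K\ge cb^{-1/2}/I$,
$$mK\ge c\min\big\{n/I,\ (J+1)b^{-3}/I^2\big\}.$$
Substituting this and using $b^{-3/2}\ge I$ gives $V_{T,J}(1,b)\ge c\Psi/I-O(1)$. ∎

**Proof of Corollary 1.** For the upper bound, let $z=(1+J\log(T+2))/T$, so that $A\le zT$. We show that the minimum in Theorem 2 is at most $2Tz^{4/7}$.

- If $z\ge1$, then $n\le2T\le2Tz^{4/7}$.
- If $z<1$ and $b\ge z^{2/7}$, then $Ab^{-3/2}\le Tz^{4/7}$.
- If $z<1$ and $b<z^{2/7}$, then $n\le2z^{1/7}T$, because $z\ge1/T$. Hence $\sqrt{An}\le2Tz^{4/7}$.

For the lower bound, let $z=(J+1)/T\le1$, $a=1$ and $b=b_0z^{2/7}$. Each of the three terms in $\Psi$ is then at least $cTz^{4/7}$. Since $\Lambda\le\log(T+2)$, Theorem 3 gives the claim. ∎
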